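\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\lb}{\boldsymbol{l}}
\newcommand{\mb}{\boldsymbol{m}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\rb}{\boldsymbol{r}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Gb}{\boldsymbol{G}}
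\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\Pb}{\boldsymbol{P}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}

\title{The Spectrum of Convergence Rates of Generalized Nash Equilibrium
Learning in Strongly Monotone Games with Noisy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast players can learn the variational equilibrium of a given
strongly monotone game from noisy values of their costs and of $n$ shared
constraints $\gb(\ab)\le\lb$. The local sets are convex bodies, the constraints
are convex and strictly feasible, and the pseudo-gradient and the constraint
gradients are Lipschitz. We give one payoff-based procedure for all such games.
Up to logarithms, the mean squared error of its end-of-epoch iterates is at
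most the rate known without shared constraints, plus the largest squared
displacement of the equilibrium when the capacities $\lb$ change by about
$t^{-1/2}$. Under Gaussian noise, the second term is a local minimax lower bound
in every game. We then determine how often each rate can occur. With two-point
feedback, the rate exponent of the procedure is always at least $1/2$. For
$1/2\le\alpha<1$, the capacities at which it is at most $\alpha$ form a set of
Hausdorff dimension at most $n-2+2\alpha$. In one game with quadratic costs,
linear constraints and Gaussian noise, no algorithm achieves a smaller
dimension for any such $\alpha$.
\end{abstract}

\noindent\textbf{Keywords:} generalized Nash equilibrium, payoff-based learning,
local minimax risk, Hausdorff dimension.

\section{Introduction}

In a generalized Nash equilibrium (GNE) problem, several players minimize
coupled costs while drawing on shared resources of limited capacity \cite{FK}.
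This paper concerns payoff-based learning of the variational GNE (v-GNE). A
player sees the values of her cost and of the constraints at the joint action,
but she sees neither gradients nor the actions of the others. All rates below
refer to the mean squared distance to the equilibrium after $t$ steps.

Strongly monotone games without shared constraints can be learned at rate
$t^{-1/2}$ with one query per step, and at rate $t^{-1}$ with two
\cite{DFR,TK24}. Tatarenko and Kamgarpour \cite{TKecc,TK} obtained the first
rates under linear shared constraints. They introduce a dual player and add a
vanishing Tikhonov term to her cost alone. With exact function values, \cite{TK}
reaches exponents arbitrarily close to $1/4$ for one-point feedback and to $1/2$
for two-point feedback. These become $4/15$ and $4/7$ when the v-GNE is interior
to the local sets. The authors point to the regularized multipliers, which have
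no convergence rate in general, as an obstacle to better bounds, and they ask
for lower bounds. A similar obstacle leaves the recent method of \cite{TH} for
nonlinear constraints without a rate. With stochastic gradients and stochastic
constraints, \cite{BDK} bounds a gap function and the infeasibility by
$O(t^{-1/2})$.

These results leave open whether shared constraints slow down learning itself or
only particular methods and, in the first case, in which games. We answer this
when the constraint values are measured with noise. The constraints do slow down
learning, by an amount that is set by the sensitivity of the v-GNE to the
capacities.

Let $\omega_{\lb}(\delta)$ be the largest displacement of the v-GNE when the
capacity vector $\lb\in\R^n$ changes by at most $\delta$. Let $\theta=1$ for
two-point feedback. For one-point feedback let $\theta=q/(q+1)$, where the
pseudo-gradient and the constraint gradients have Lipschitz derivatives of order
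$q-1\ge0$. Assume strong monotonicity, local sets that are convex bodies,
strictly feasible convex constraints and sub-Gaussian noise. Our contributions
are the following.
\begin{itemize}
\item We give a payoff-based algorithm that needs no monotonicity, Lipschitz or
noise constant. Its end-of-epoch iterates have error
$O(\omega_{\lb}(\Delta_t)^2+t^{-\theta}\ln^8t)$, where $\Delta_t$ is of order
$t^{-1/2}\ln^4t$ (Theorem~\ref{th:main}).
\item Under Gaussian noise, the local minimax risk of every game is of order
$\omega_{\lb}(t^{-1/2})^2$, even for a central learner who knows everything but
$\lb$ (Theorem~\ref{th:local}). With two-point feedback, those iterates are thus
optimal, up to a polylogarithmic factor in time, in each game with an active
shared constraint (Corollary~\ref{cor:opt}).
\item For $1/2\le\alpha<\theta$, the capacities at which the running iterates
have rate exponent at most $\alpha$ form a set of Hausdorff dimension at most
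$n-2+2\alpha$. In a single game with quadratic costs, linear constraints and
Gaussian noise, every algorithm has a slow set of at least this dimension, for
all $\alpha\in[1/2,1]$ at once (Theorem~\ref{th:spec}).
\end{itemize}
In particular, the best exponent that can be guaranteed for all games is $1/2$.
Neither a second query nor smoother costs raise it. Yet in every game the
exponent $\theta$ is attained at almost every capacity. The upper bounds also
cover exact observations. The lower bounds need noise in the constraint values,
so they do not apply to the noise-free model of \cite{TK}.

The analysis draws on several earlier ideas. Moduli of continuity as statistical
benchmarks go back to \cite{DL,CL}. They were brought to stochastic convex
minimization in \cite{ZCDL}, with an adaptive method in dimension one. Regular
constrained problems are treated in \cite{DR}. Square-root sensitivity of
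constrained solutions is classical \cite{BS}. Our algorithm uses the partial
regularization of \cite{TK}, re-centres it as in the method of multipliers
\cite{Roc}, and selects its weight by a discrepancy test \cite{Mor}. Doubling a
regularization weight to make a residual small is due to \cite{AZ}; see also
\cite{Fos,ChL}. Here the residual is a change of capacities, and we keep it near
$t^{-1/2}$ even when the gradient estimates are far less accurate. Monotone maps
are differentiable almost everywhere \cite{Mig,AA}, and a counterpart of our
Lemma~\ref{lem:dim} for convex functions appears in \cite{BuS}. The hard game
combines a dyadic construction in the spirit of \cite{Jaf} with an interpolation
inequality of the kind used in \cite{THG}.

\subsection*{Notations}
We write $[N]=\{1,\dots,N\}$. Superscripts index players and coordinates,
$\|\cdot\|$ is the Euclidean norm, and $\Proj$ is the Euclidean projection.
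Hausdorff measure and dimension are $\mathcal H^s$ and $\dim_H$. The
sub-Gaussian norm of a random vector is
$\|X\|_\psi=\inf\{s>0:\E\exp(\|X\|^2/s^2)\le2\}$. The letter $C$ denotes
constants that may change from line to line. They may depend on the game, on
$q$, on the noise level and on a compact set of capacities, but not on time.

\section{Game Settings}

Player $i\in[N]$ chooses $\ab^i\in\Ab^i\subset\R^{d_i}$ and has cost $J^i(\ab)$,
where $\ab\in\Ab=\Ab^1\times\dots\times\Ab^N$. The players share $n\ge1$
constraints $\gb(\ab)\le\lb$. By a \emph{game} we mean the data
$\Gamma=(\{\Ab^i\},\{J^i\},\gb)$, and we treat the \emph{capacity}
$\lb\in\R^n$ as a parameter. The pseudo-gradient is
$\Mb=[\nabla_{\ab^1}J^1,\dots,\nabla_{\ab^N}J^N]$, and $\nabla\gb$ is the
Jacobian of $\gb$.

\begin{assumption}\label{as:convex}
Each $\Ab^i$ is compact and convex with nonempty interior. The functions $J^i$
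and $\gb$ are continuously differentiable near $\Ab$, and the components of
$\gb$ are convex on $\Ab$.
\end{assumption}

\begin{assumption}\label{as:mon}
For some $\nu\in(0,1]$ and all $\ab,\ab'\in\Ab$, we have
$\langle\Mb(\ab)-\Mb(\ab'),\ab-\ab'\rangle\ge\nu\|\ab-\ab'\|^2$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For an integer $q\ge1$, the maps $\Mb$ and $\nabla\gb$ have Lipschitz
derivatives of order $q-1$ on $\Ab$. For $q=1$ this means that they are
Lipschitz.
\end{assumption}

We consider capacities in the open convex set
\[
\cL=\{\lb\in\R^n:\ \gb(\ab)<\lb\text{ componentwise for some }\ab\in\Ab\}.
\]
Any other capacity with a nonempty feasible set lies on the boundary of $\cL$.

\begin{definition}
The v-GNE $\ab^*(\lb)$ is the point of $\{\ab\in\Ab:\gb(\ab)\le\lb\}$ such that
$\langle\Mb(\ab^*(\lb)),\ab-\ab^*(\lb)\rangle\ge0$ for every $\ab$ in this set.
\end{definition}

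Under Assumptions~\ref{as:convex} and~\ref{as:mon}, this point exists, is unique
and is a GNE \cite{FK}.

\subsection{Formulation with a dual player}

As in \cite{TK}, a dual player chooses prices $\bla\ge0$, and player $i$ pays
$U^i(\ab,\bla)=J^i(\ab)+\langle\bla,\gb(\ab)-\lb\rangle$. The extended game has
the pseudo-gradient
\[
\Wb_{\lb}(\ab,\bla)=[\Mb(\ab)+\nabla\gb(\ab)^\top\bla,\ \lb-\gb(\ab)].
\]
Convexity of $\gb$ and Assumption~\ref{as:mon} give, for $\bla,\bla'\ge0$,
\begin{equation}\label{eq:mon}
\langle\Wb_{\lb}(\ab,\bla)-\Wb_{\lb}(\ab',\bla'),[\ab,\bla]-[\ab',\bla']\rangle
\ge\nu\|\ab-\ab'\|^2 .
\end{equation}
Let $B_k=\{\bla\in\R^n_+:\|\bla\|\le k\}$ and $B_\infty=\R^n_+$. We denote by
$\VI(\lb,k)$ the problem of finding $\zb\in\Ab\times B_k$ with
$\langle\Wb_{\lb}(\zb),\zb'-\zb\rangle\ge0$ for all $\zb'\in\Ab\times B_k$.

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:convex} and~\ref{as:mon} hold.

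1) For $\lb\in\cL$, the solution set of $\VI(\lb,\infty)$ is
$\{\ab^*(\lb)\}\times\Lambda(\lb)$, where $\Lambda(\lb)$ is nonempty and convex.
The graph of $\Lambda$ is closed in $\cL\times\R^n$.

2) If $[\ab,\bla]$ solves $\VI(\lb,k)$ and $[\ab',\bla']$ solves $\VI(\lb',k)$,
with $\lb,\lb'\in\R^n$ and $k\le\infty$, then
\begin{equation}\label{eq:sens}
\nu\|\ab-\ab'\|^2\le\langle\lb'-\lb,\bla-\bla'\rangle .
\end{equation}

3) For every compact $S\subset\cL$ there are $\bar\delta,R>0$ such that the
following holds. If $\dist(\lb',S)\le\bar\delta$, then $\lb'\in\cL$,
$\Lambda(\lb')\subseteq B_R$, and $\VI(\lb',k)$ has the same solutions for all
$R<k\le\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. Our rates are stated through two
moduli.

\begin{definition}
For $\lb\in\cL$, with suprema over $\lb'\in\cL$ such that
$\|\lb'-\lb\|\le\delta$, the \emph{action modulus} and the \emph{price modulus}
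are
\[
\omega_{\lb}(\delta)=\sup_{\lb'}\|\ab^*(\lb')-\ab^*(\lb)\|,\qquad
\Omega_{\lb}(\delta)=\sup_{\lb'}\ \sup_{\bla'\in\Lambda(\lb')}
\dist(\bla',\Lambda(\lb)).
\]
\end{definition}

By Lemma~\ref{lem:basic}, for $\lb\in S$ and $\delta\le\bar\delta$,
\begin{equation}\label{eq:moduli}
\nu\,\omega_{\lb}(\delta)^2\le\delta\,\Omega_{\lb}(\delta)\le2R\delta .
\end{equation}

\subsection{Regularized game properties}

Fix a finite $k$, a weight $\varepsilon>0$ and a centre $\yb\in B_k$. By
\eqref{eq:mon}, the map
\begin{equation}\label{eq:reg}
\Wb_{\lb}(\ab,\bla)+[\boldsymbol 0,\ \varepsilon(\bla-\yb)]
\end{equation}
is strongly monotone. Its variational inequality on $\Ab\times B_k$ therefore
has a unique solution $[\ab_+,\bla_+]$. We call
$\rb_+=\varepsilon(\bla_+-\yb)$ the \emph{shift} of this solution. The next lemma
shows that regularization amounts to a change of capacity, and that errors in
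the centre add to the shift only in squares.

\begin{lemma}\label{lem:shift}
The pair $[\ab_+,\bla_+]$ solves $\VI(\lb+\rb_+,k)$. Moreover, if $[\ab,\bla]$
solves $\VI(\lb+\rb,k)$, then
\[
\|\rb_+\|^2\le\|\rb\|^2+\varepsilon^2\|\bla-\yb\|^2 .
\]
\end{lemma}

\begin{proof}
At $[\ab_+,\bla_+]$ the map \eqref{eq:reg} equals $\Wb_{\lb+\rb_+}$, which gives
the first claim. Put $\db=\varepsilon(\bla-\yb)$, so that
$\varepsilon(\bla_+-\bla)=\rb_+-\db$. By \eqref{eq:sens},
$\langle\rb_+-\rb,\rb_+-\db\rangle\le0$. This says that
$\|\rb_+-\frac12(\rb+\db)\|\le\frac12\|\rb-\db\|$. Hence
$\|\rb_+\|\le\frac12(\|\rb+\db\|+\|\rb-\db\|)\le(\|\rb\|^2+\|\db\|^2)^{1/2}$.
\end{proof}

\section{Payoff-based Learning Algorithm}

A query at $\ab\in\Ab$ returns $J^i(\ab)+\zeta^i$ to player $i$, and a common
reading $\gb(\ab)-\lb+\bze^0$ to all players. Queries may violate the shared
constraints. Each time step consists of $c\in\{1,2\}$ queries.

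\begin{assumption}\label{as:noise}
There is $\varsigma\ge0$ such that the following holds, conditionally on all
earlier steps and on all random draws made so far by the players. The noise
$\bze=[\bze^0,\zeta^1,\dots,\zeta^N]$ of each query has mean zero and
$\|\bze\|_\psi\le\varsigma$. If $c=2$, the noises of the two queries $\ab,\ab'$
also satisfy $\|\bze-\bze'\|_\psi\le\varsigma\|\ab-\ab'\|$.
\end{assumption}

The last condition models two queries made in the same random environment. Exact
observations correspond to $\varsigma=0$. We set
\[
\theta=\frac q{q+1}\quad\text{if }c=1,\qquad\qquad
\theta=q=1\quad\text{if }c=2 .
\]
For $c=1$, the rate $t^{-\theta}$ is minimax optimal already for one
unconstrained player \cite{PT}.

\subsection{Algorithm iterates}

Time is divided into epochs $k=1,2,\dots$ with parameters
\begin{equation}\label{eq:par}
\delta_k=2^{-k},\quad
\gamma_k=\frac{\delta_k^2}{k^5},\quad
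T_k=k^74^k,\quad
\bar\varepsilon_k=\Big(\frac{\delta_k}{k^2}\Big)^{2-2\theta},\quad
\sigma_k=\frac1q\Big(\frac{\delta_k}{k^2}\Big)^{\theta/q}.
\end{equation}
An epoch consists of stages. A \emph{stage with weight $\varepsilon$} first sets
the centre $\yb$ to the current price $\bla$. It then performs $T_k$ iterations
\begin{equation}\label{eq:alg}
\bmu^i\leftarrow\Proj_{\Ab^i}[\bmu^i-\gamma_k\mb^i],\qquad
\bla\leftarrow\Proj_{B_k}\Big[\bla-\frac{\gamma_k}{\varepsilon}
\big(\varepsilon(\bla-\yb)-\hat\gb\big)\Big],
\end{equation}
with the estimates $\mb^i$ and $\hat\gb$ defined below.
Algorithm~\ref{alg:main} lowers the weight until the observed shift is small,
and then raises it back. The price and the weight depend only on the common
readings. Each player can therefore compute them, and no messages are exchanged.

\begin{algorithm}[ht]
\caption{Payoff-based learning with a regularization sweep}\label{alg:main}
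\begin{algorithmic}
\Require $\bmu\in\Ab$, $\bla=\boldsymbol 0$, and the parameters \eqref{eq:par}.
\For{$k=1,2,\dots$}
\State Set $\varepsilon\leftarrow\bar\varepsilon_k$ and run a stage.
\While{$\varepsilon\|\bla-\yb\|>\delta_k$}
\State Set $\varepsilon\leftarrow\varepsilon/2$ and run a stage.
\EndWhile
\While{$\varepsilon<\bar\varepsilon_k$}
\State Set $\varepsilon\leftarrow2\varepsilon$ and run a stage.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\bar\varepsilon_k\le1$ and $\|\bla-\yb\|\le2k\le2^k$, there are at most
$2k$ halvings. Thus epoch $k$ has at most $4k+1$ stages. We write $\bmu(t)$ for
the iterate at time $t$, and $\bar\bmu(t)$ for the iterate at the end of the
preceding epoch.

\subsection{Gradient estimations}

We combine random signs \cite{Spa}, higher-order differences \cite{Fab} and a
feasibility adjustment \cite{BLM}. Player $i$ fixes a cube
$\boldsymbol o^i+[-\rho_i,\rho_i]^{d_i}\subseteq\Ab^i$ with $\rho_i>0$. In each
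iteration she draws $\bxi^i$ uniformly from $\{\pm1\}^{d_i}$, independently of
everything else. She sets $\ub^i=\boldsymbol o^i+\rho_i\bxi^i$ and plays
\[
\ab^i_\tau=\bmu^i+\tau\sigma_k(\ub^i-\bmu^i),\qquad\tau=0,\dots,q .
\]
These actions lie in $\Ab^i$ because $q\sigma_k\le1$. They take $q+1$ time steps
if $c=1$, and one time step if $c=2$. Let $\hat U^i_\tau$ be the value of
$U^i(\ab_\tau,\bla)$ computed from the noisy observations. Let $\hat\gb$ be the
constraint reading at $\ab_0=\bmu$. The gradient estimate is
\[
\mb^i=\sum_{\tau=1}^q(-1)^{\tau+1}\binom q\tau
\frac{\hat U^i_\tau-\hat U^i_0}{\tau\sigma_k\rho_i}\,\bxi^i .
\]

\subsection{Properties of the estimators and of a stage}

In the next two lemmas, Assumptions~\ref{as:convex}--\ref{as:noise} hold and
$\lb$ lies in a fixed compact set. Both are proved in Appendix~\ref{app:stage}.

\begin{lemma}\label{lem:est}
In epoch $k$, conditionally on the history before an iteration, we have
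$\E\hat\gb=\gb(\bmu)-\lb$, $\|\hat\gb\|_\psi\le C$, and
\[
\|\E\mb-\Mb(\bmu)-\nabla\gb(\bmu)^\top\bla\|^2
\le\frac{C\delta_k^2}{k^2\bar\varepsilon_k},
\qquad\|\mb\|_\psi^2\le\frac{Ck^2}{\bar\varepsilon_k}.
\]
\end{lemma}

Consider a stage with weight $\varepsilon$ and regularized solution
$[\ab_+,\bla_+]$. Let $V_s$ be the value of
$\|\bmu-\ab_+\|^2+\varepsilon\|\bla-\bla_+\|^2$ after $s$ iterations. We call
epoch $k$ \emph{good} if each of its stages satisfies
\begin{equation}\label{eq:good}
V_s\le V_0+\frac{\delta_k^2}{k\varepsilon}\quad\text{for all }s\le T_k,
\qquad V_{T_k}\le\frac{\delta_k^2}{k\varepsilon}.
\end{equation}

\begin{lemma}\label{lem:stage}
For all large $k$, epoch $k$ is good with probability at least $1-16^{-k}$.
\end{lemma}

\section{Convergence Rate of the Algorithm}

Theorem~\ref{th:main} bounds the error in each individual game.
Subsection~\ref{sub:local} gives the corresponding lower bound, and
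Subsection~\ref{sub:spec} determines how many capacities can have a given rate.
Put
\[
\Delta_t=30\sqrt{(q+1)/t}\ \ln^4t .
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:convex}--\ref{as:noise} hold and let $S\subset\cL$ be
compact. There are $C$ and $t_0$ such that, for all $\lb\in S$ and $t\ge t_0$,
Algorithm~\ref{alg:main} satisfies
\begin{align}
\E\|\bar\bmu(t)-\ab^*(\lb)\|^2&\le2\,\omega_{\lb}(\Delta_t)^2
+Ct^{-\theta}\ln^8t,\label{eq:main1}\\
\E\|\bmu(t)-\ab^*(\lb)\|^2&\le C\Delta_t\,\Omega_{\lb}(\Delta_t)
+Ct^{-\theta}\ln^8t.\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
The first three steps are deterministic. They bound the shifts, the weights and
the iterates in good epochs. The fourth step takes expectations. Throughout,
$\delta=\delta_k$ and $\ab^*=\ab^*(\lb)$. We take $k\ge64$ so large that
$k-1>R$ and $10\delta\le\bar\delta$, with $R$ and $\bar\delta$ from
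Lemma~\ref{lem:basic}.

Number all stages consecutively. Stage $j$ has weight $\varepsilon_j$, initial
state $[\bmu_j,\yb_j]$, regularized solution $[\ab_j,\bla_j]$ and shift
$\rb_j=\varepsilon_j(\bla_j-\yb_j)$. It ends at $[\bmu_{j+1},\yb_{j+1}]$. If it
belongs to a good epoch $k$, then \eqref{eq:good} gives
\begin{equation}\label{eq:end}
\|\bmu_{j+1}-\ab_j\|^2\le\frac{\delta^2}{\varepsilon_j},\qquad
\varepsilon_j\|\yb_{j+1}-\bla_j\|\le\frac{\delta}{\sqrt k}.
\end{equation}

\textbf{Step 1. The end of a good epoch.}
The stage $j$ after which the first loop exits has
$\varepsilon_j\|\yb_{j+1}-\yb_j\|\le\delta$. Hence $\|\rb_j\|\le2\delta$ by
\eqref{eq:end}. At most $2k$ doublings follow. By Lemma~\ref{lem:shift} and
\eqref{eq:end}, each increases the squared shift by at most $4\delta^2/k$. The
last stage $j$ of the epoch therefore has
\begin{equation}\label{eq:last}
\|\rb_j\|^2\le12\delta^2,\qquad\varepsilon_j=\bar\varepsilon_k .
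\end{equation}
By Lemma~\ref{lem:basic}, $\ab_j=\ab^*(\lb+\rb_j)$. Thus the final iterate
satisfies
\begin{equation}\label{eq:step1}
\|\bmu_{j+1}-\ab^*\|^2\le2\,\omega_{\lb}(4\delta_k)^2
+2\delta_k^2/\bar\varepsilon_k .
\end{equation}

\textbf{Step 2. Shifts and weights within an epoch.}
Let epochs $k-1$ and $k$ be good. Every stage $j$ of epoch $k$ satisfies
\begin{equation}\label{eq:centre}
\varepsilon_j\|\yb_j-\bla_{j-1}\|\le3\delta/\sqrt k .
\end{equation}
For the first stage, this follows from \eqref{eq:end} in epoch $k-1$ and
$\bar\varepsilon_k\le\bar\varepsilon_{k-1}$. For the others, it follows from
\eqref{eq:end} and $\varepsilon_j\le2\varepsilon_{j-1}$.

By \eqref{eq:last}, the last shift $\rb$ of epoch $k-1$ has
$\|\rb\|^2\le48\delta^2$. By Lemma~\ref{lem:basic}, the corresponding solution
of $\VI(\lb+\rb,k-1)$ also solves $\VI(\lb+\rb,k)$. So Lemma~\ref{lem:shift}
applies across the change of epoch, and throughout epoch $k$
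\[
\|\rb_j\|^2\le48\delta^2+(4k+1)\,9\delta^2/k\le100\delta^2 .
\]
Put $\Omega=\Omega_{\lb}(10\delta)$. For these stages, and for the last stage of
epoch $k-1$, Lemma~\ref{lem:basic} and \eqref{eq:moduli} give
\begin{equation}\label{eq:near}
\dist(\bla_j,\Lambda(\lb))\le\Omega,\qquad
\|\ab_j-\ab^*\|^2\le10\delta\Omega/\nu .
\end{equation}

Now apply Lemma~\ref{lem:shift} with $\rb=\boldsymbol 0$ and with the point of
$\Lambda(\lb)$ nearest to $\bla_{j-1}$. By \eqref{eq:centre} and
\eqref{eq:near}, $\|\rb_j\|\le\varepsilon_j\Omega+3\delta/\sqrt k$. If stage $j$
is followed by a halving, then
\[
\delta<\varepsilon_j\|\yb_{j+1}-\yb_j\|\le\|\rb_j\|+\delta/\sqrt k
\le\varepsilon_j\Omega+\delta/2 .
\]
The smallest weight of the epoch is either $\bar\varepsilon_k$ or
$\varepsilon_j/2$ for such a stage. Hence all weights of epoch $k$ satisfy
\begin{equation}\label{eq:Q}
\delta^2/\varepsilon_j\le Q:=\delta^2/\bar\varepsilon_k+4\delta\Omega .
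\end{equation}

\textbf{Step 3. Iterates within a stage.}
Let $j$ be a stage of epoch $k$. By \eqref{eq:end} and \eqref{eq:Q},
$\|\bmu_j-\ab_{j-1}\|^2\le4Q$, where the factor $4$ covers the first stage.
Together with \eqref{eq:near}, this gives
\[
V_0=\|\bmu_j-\ab_j\|^2+\|\rb_j\|^2/\varepsilon_j\le CQ .
\]
By \eqref{eq:good} and \eqref{eq:near}, every iterate of the stage satisfies
$\|\bmu-\ab^*\|^2\le CQ$.

\textbf{Step 4. Rates in expectation.}
If time $t$ lies in epoch $k$, then
$4^k\le T_{k-1}\le t\le7(q+1)k^84^k$. It follows that
\[
k\le\ln t,\qquad 10\delta_k\le\Delta_t,\qquad
\delta_k^2/\bar\varepsilon_k=k^{4-4\theta}\delta_k^{2\theta}
\le Ct^{-\theta}\ln^8t .
\]
By Lemma~\ref{lem:stage}, epochs $k-1$ and $k$ are both good except with
probability $17\cdot16^{-k}\le C/t$. Since $\Ab$ is bounded, the exceptional
event contributes at most $C/t$. Now \eqref{eq:step1} for epoch $k-1$ gives
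\eqref{eq:main1}, and Step~3 gives \eqref{eq:main2}.
\end{proof}

\begin{remark}
The played actions are within $C\sigma_k$ of $\bmu(t)$. For $q=1$ we have
$\sigma_k^2\le\delta_k^2/\bar\varepsilon_k$, so \eqref{eq:main2} then holds for
the played actions as well.
\end{remark}

\subsection{Optimality in each game}\label{sub:local}

The lower bounds use the \emph{Gaussian model}. Costs are observed exactly. The
vectors $\bze^0$ are independent across time steps with law $\mathcal N(0,I)$,
and the two queries of a step share one such vector if $c=2$. This model
satisfies Assumption~\ref{as:noise}.

A \emph{learning rule} is any procedure, possibly centralized and randomized,
that knows $\Gamma$, chooses queries, and outputs $\hat\ab(t)$ after $t$ steps.
Since it knows $\gb$, its output is a randomized function of $t$ independent
samples from $\mathcal N(\lb,I)$. By Pinsker's inequality, the laws of
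$\hat\ab(t)$ under two capacities have total variation distance
\begin{equation}\label{eq:tv}
\mathrm{TV}\le\tfrac12\sqrt t\,\|\lb-\lb'\| .
\end{equation}
The \emph{local minimax risk} at $\lb$ is
\[
\mathcal R_t(\lb)=\inf_{\text{rules}}\
\sup_{\lb'\in\cL,\ \|\lb'-\lb\|\le t^{-1/2}}
\E_{\lb'}\|\hat\ab(t)-\ab^*(\lb')\|^2 .
\]
The rule in this definition may be tailored to $\Gamma$, $\lb$ and $t$.

\begin{theorem}\label{th:local}
Under Assumptions~\ref{as:convex} and~\ref{as:mon}, in the Gaussian model,
\[
\tfrac18\,\omega_{\lb}(t^{-1/2})^2\le\mathcal R_t(\lb)
\le\omega_{\lb}(t^{-1/2})^2\qquad\text{for all }\lb\in\cL,\ t\ge1 .
\]
\end{theorem}

\begin{proof}
The constant output $\ab^*(\lb)$ gives the upper bound. For the lower bound we
use Le Cam's two-point argument. Let $\|\lb'-\lb\|\le t^{-1/2}$ and
$d=\|\ab^*(\lb')-\ab^*(\lb)\|$. The squared distances from any point to these
two equilibria sum to at least $d^2/2$. By \eqref{eq:tv}, the risks at $\lb$ and
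$\lb'$ therefore sum to at least $(1-\mathrm{TV})d^2/2\ge d^2/4$. Take the
supremum over $\lb'$.
\end{proof}

\begin{corollary}\label{cor:opt}
Let Assumptions~\ref{as:convex}--\ref{as:noise} hold with $c=2$. Let
$\lb\in\cL$, and let some shared constraint be active at $\ab^*(\lb)$. Then
\[
\E\|\bar\bmu(t)-\ab^*(\lb)\|^2=O(\mathcal R_{t'}(\lb)),
\]
where $t'=\lfloor\Delta_t^{-2}\rfloor$ is of order $t/\ln^8t$.
\end{corollary}

\begin{proof}
Lower the capacity of an active constraint by a small $\delta$. That component
of $\gb(\ab^*)$ drops by at least $\delta$. Since $\gb$ is Lipschitz,
$\omega_{\lb}(\delta)\ge\delta/C$. The right side of \eqref{eq:main1} is thus
$O(\omega_{\lb}(\Delta_t)^2)$, and Theorem~\ref{th:local} applies.
\end{proof}

The next corollary includes the interior equilibria of \cite{TK} at strictly
feasible capacities. For $q=1$ it raises the exponents $4/15$ and $4/7$ to $1/2$
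and $1$, and it allows noise.

\begin{corollary}\label{cor:int}
Let Assumptions~\ref{as:convex}--\ref{as:noise} hold, with $\gb(\ab)=K\ab$ and
$\lb\in\cL$. Suppose that $\Ab$ coincides with a polyhedron near $\ab^*(\lb)$.
Then $\E\|\bmu(t)-\ab^*(\lb)\|^2=O(t^{-\theta}\ln^8t)$.
\end{corollary}

\begin{proof}
We adapt the argument of \cite{TK} for interior equilibria. Write
$\ab^*=\ab^*(\lb)$. Let $\lb'$ be near $\lb$, and let $\ab'=\ab^*(\lb')$ and
$\bla'\in\Lambda(\lb')$. By \eqref{eq:moduli}, $\ab'$ is near $\ab^*$. Hence
$\bla'$ vanishes on the constraints that are inactive at $\ab^*$, and
$-\Mb(\ab')-K^\top\bla'$ lies in the polyhedral normal cone of $\Ab$ at $\ab^*$.
With $\Mb(\ab^*)$ in place of $\Mb(\ab')$, these conditions and $\bla'\ge0$
describe $\Lambda(\lb)$. By Hoffman's bound (Appendix~\ref{app:facts}),
$d:=\dist(\bla',\Lambda(\lb))\le C\|\ab'-\ab^*\|$. Also
$\nu\|\ab'-\ab^*\|^2\le d\|\lb'-\lb\|$ by \eqref{eq:sens}. Thus
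$\Omega_{\lb}(\delta)=O(\delta)$, and \eqref{eq:main2} gives the claim.
\end{proof}

\subsection{The spectrum of rates}\label{sub:spec}

A local minimax bound allows the unfavourable capacity to move with $t$. We now
hold the capacity fixed. The \emph{rate exponent} of a rule at $\lb$ is
\[
e(\lb)=\liminf_{t\to\infty}
\frac{-\ln\E_{\lb}\|\hat\ab(t)-\ab^*(\lb)\|^2}{\ln t}.
\]
It is the supremum of those $\alpha$ for which the error is $O(t^{-\alpha})$.

\begin{theorem}\label{th:spec}
1) Let Assumptions~\ref{as:convex}--\ref{as:noise} hold, and let
$\hat\ab(t)=\bmu(t)$ be the iterates of Algorithm~\ref{alg:main}. Then
$e(\lb)\ge1/2$ for all $\lb\in\cL$, and
\[
\dim_H\{\lb\in\cL:e(\lb)\le\alpha\}\le n-2+2\alpha
\qquad\text{for all }\alpha\in[1/2,\theta).
\]
In particular, $e(\lb)\ge\theta$ for Lebesgue almost every $\lb\in\cL$.

2) For every $N$ and $n$, there is a game with $J^i(\ab)=\frac12\|\ab^i\|^2$ and
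linear $\gb$ that satisfies Assumptions~\ref{as:convex}--\ref{as:smooth} for all
$q$ and has the following property. In the Gaussian model, for every learning
rule and every $\alpha\in[1/2,1]$, the set $\{\lb\in\cL:e(\lb)\le\alpha\}$ is
nonempty and has Hausdorff dimension at least $n-2+2\alpha$.
\end{theorem}

The proof uses two lemmas, proved in Appendix~\ref{app:spec}. The first limits
the set on which prices can be irregular. The second shows that the local sets
alone can make the equilibrium steep at all places and scales.

\begin{lemma}\label{lem:dim}
Let Assumptions~\ref{as:convex} and~\ref{as:mon} hold, and let $h>0$. The set
$E_h$ of all $\lb\in\cL$ such that $\Omega_{\lb}(\delta)>\delta^h$ for
arbitrarily small $\delta$ has $\dim_HE_h\le n-1+h$.
\end{lemma}

For integers $1\le k\le j$, a \emph{$(k,j)$-interval} is an interval
$[m2^{-k},m2^{-k}+2^{-j}]$ with $m\in\{0,\dots,2^k-1\}$.

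\begin{lemma}\label{lem:hard}
For every $N$ and $n$, there is a game with $J^i(\ab)=\frac12\|\ab^i\|^2$,
linear $\gb$, and local sets as in Assumption~\ref{as:convex}, such that the
following holds. The set $\cL$ contains $(0,1)\times(-1,0)^{n-1}$. On this box,
one coordinate of $\ab^*(\lb)$ equals $x(l^1)$, where $x$ is absolutely
continuous and
\[
x'\ge\frac{2^{(j-k)/2}}{2j^3}
\quad\text{almost everywhere on each $(k,j)$-interval.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:spec}]
\textbf{Step 1. The upper bound.}
The inequality $e\ge1/2$ follows from \eqref{eq:moduli} and \eqref{eq:main2}.
Let $\alpha\in[1/2,\theta)$ and $h>2\alpha-1$. If $\lb\notin E_h$, then
\eqref{eq:main2} gives $e(\lb)\ge\min\{\theta,(1+h)/2\}>\alpha$. Hence
$\{e\le\alpha\}\subseteq E_h$. Apply Lemma~\ref{lem:dim} and let
$h\downarrow2\alpha-1$. Each of these sets has dimension less than $n$, so
$\{e<\theta\}$ is a countable union of null sets.

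\textbf{Step 2. Every $(k,j)$-interval has a slow third.}
Take the game of Lemma~\ref{lem:hard}. Since $\Mb(\ab)=\ab$, it satisfies
Assumptions~\ref{as:mon} and~\ref{as:smooth}. Fix a rule and
$[l^2,\dots,l^n]\in(-1,0)^{n-1}$, and write $s=l^1$. Let $I\subset(0,1)$ be a
$(k,j)$-interval with midpoint $s_0$, and put $t=4^j$. Let $\hat x$ be the
coordinate of $\hat\ab(t)$ that estimates $x(s)$.

Under $s_0$, one of the events $\{\hat x\ge x(s_0)\}$ and $\{\hat x\le x(s_0)\}$
has probability at least $1/2$. By \eqref{eq:tv}, the same event has probability
at least $1/4$ under every $s\in I$. Call the closed left third of $I$
\emph{slow} in the first case, and the closed right third otherwise. For $s$ in
the slow third, $|s-s_0|\ge2^{-j}/6$. On that event we thus have
$|\hat x-x(s)|\ge|x(s_0)-x(s)|\ge2^{-(j+k)/2}/(12j^3)$. Consequently,
\begin{equation}\label{eq:slow}
\E_{\lb}\|\hat\ab(t)-\ab^*(\lb)\|^2\ge\frac{2^{-j-k}}{576j^6}
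=\frac{t^{-(1+k/j)/2}}{576j^6}.
\end{equation}

\textbf{Step 3. A Cantor set of slow capacities.}
Let $h=2\alpha-1\in[0,1]$ and $j_0=0$. Choose integers with
\[
j_{i-1}+5\le k_i\le j_i,\qquad k_i/j_i\to h,\qquad j_{i-1}/k_i\to0 .
\]
Start from $F_0=[1/3,2/3]$. Suppose that $F_{i-1}$ consists of intervals of
length $2^{-j_{i-1}}/3$. Each of them contains at least
\[
2^{k_i-j_{i-1}}/6-2\ \ge\ m_i:=2^{k_i-j_{i-1}-4}\ \ge\ 2
\]
of the $(k_i,j_i)$-intervals with even index $m$. These are separated by gaps of
at least $2^{-k_i}$. Let $F_i$ be the union of their slow thirds.

The set $F=\bigcap_iF_i$ is nonempty. By \eqref{eq:slow} at the times $4^{j_i}$,
we have $e(\lb)\le(1+h)/2=\alpha$ whenever $l^1\in F$. The estimate for Cantor
sets in Appendix~\ref{app:facts} gives
\[
\dim_HF\ge\liminf_{i\to\infty}\frac{k_{i-1}-j_{i-2}-4}{j_{i-1}+4}=h .
\]
This settles $n=1$. For $n\ge2$, every slice of $\{e\le\alpha\}$ over a point of
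$(-1,0)^{n-1}$ has positive $\mathcal H^{h'}$-measure, for $h'=0$ and for all
$0<h'<h$. The slicing inequality in Appendix~\ref{app:facts} yields
$\dim_H\{e\le\alpha\}\ge n-1+h=n-2+2\alpha$.
\end{proof}

\section{Example}

Intermediate rates already occur with ordinary local sets. Let two players have
the truncated second-order cone
\[
\Ab^i=\{\ab^i\in\R^3:\ \|[a^{i,1},a^{i,2}]\|\le a^{i,3}\le1\}
\]
as their local set, and the costs $J^i(\ab)=\frac12\|\ab^i-[1,1,-1]\|^2$. They
share the constraint $a^{1,1}+a^{2,1}\le l$, which is strictly feasible at
$l=0$.

At the price $1-s$ with $|s|<1$, each player's best response is the projection
of $[s,1,-1]$ onto the cone. It equals
\[
\frac{\varrho-1}{2\varrho}\,[s,1,\varrho],\qquad\varrho=\sqrt{1+s^2}.
\]
The total use of the resource is $l(s)=s(\varrho-1)/\varrho$, which is strictly
increasing. So these responses form the v-GNE at capacity $l(s)$, with the
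unique multiplier $1-s$.

As $s\to0$, we have $l(s)\sim s^3/2$ and $\|\ab^*(l(s))\|=\varrho-1\sim s^2/2$.
Thus $\omega_0(\delta)$ is of order $\delta^{2/3}$, and $\Omega_0(\delta)$ is of
order $\delta^{1/3}$. By Theorem~\ref{th:local}, the local minimax risk at $l=0$
is of order $t^{-2/3}$. By \eqref{eq:main2}, the running iterates attain this
rate up to logarithms, both with two-point feedback and with one-point feedback
and $q=2$.

\section{Conclusion}

For strongly monotone games with strictly feasible convex constraints, the cost
of noisy constraint readings is the displacement of the v-GNE under a capacity
change of order $t^{-1/2}$. One payoff-based algorithm pays only this cost on
top of the rate $t^{-\theta}$, up to logarithms, at the ends of its epochs. For
$1/2\le\alpha<\theta$, its slow capacities have dimension at most
$n-2+2\alpha$, and no learning rule can guarantee less. We do not know whether
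the logarithms can be removed, or whether a price-based method can satisfy
\eqref{eq:main1} at every iterate. Capacities on the boundary of $\cL$, where
multipliers may fail to exist, are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

1) A pair $[\ab,\bla]\in\Ab\times\R^n_+$ solves $\VI(\lb,\infty)$ exactly when
\[
\gb(\ab)\le\lb,\qquad\langle\bla,\lb-\gb(\ab)\rangle=0,\qquad
\langle\Mb(\ab)+\nabla\gb(\ab)^\top\bla,\ab'-\ab\rangle\ge0
\ \text{ for all }\ab'\in\Ab .
\]
These are the Karush--Kuhn--Tucker conditions for $\ab$ to minimize
$\langle\Mb(\ab),\cdot\rangle$ over the feasible set. They are sufficient by
convexity. They are necessary, for some $\bla$, by Slater's condition. They are
linear in $\bla$, so $\Lambda(\lb)$ is convex. The graph is closed because $\Ab$
is compact and the conditions are preserved under limits.

2) Test each variational inequality with the solution of the other and add. Then
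use \eqref{eq:mon} and $\Wb_{\lb'}=\Wb_{\lb}+[\boldsymbol 0,\lb'-\lb]$.

3) By compactness, there is $\bar\delta>0$ such that each $\lb\in S$ admits
$\ab^0\in\Ab$ with $\gb(\ab^0)\le\lb-2\bar\delta\boldsymbol 1$. Let
$\|\lb'-\lb\|\le\bar\delta$, so that $\lb'\in\cL$. Test a solution $[\ab,\bla]$
of $\VI(\lb',k)$ with $[\ab^0,\boldsymbol 0]$. By convexity of $\gb$,
\[
\bar\delta\|\bla\|\le\langle\bla,\lb'-\gb(\ab^0)\rangle
\le\langle\Mb(\ab),\ab^0-\ab\rangle .
\]
Thus $\|\bla\|\le R:=\mathrm{diam}(\Ab)\max_{\Ab}\|\Mb\|/\bar\delta$, for every
$k\le\infty$. For $k>R$ the norm constraint is inactive at every solution, so
the solution set does not depend on $k$. \qed

\section{Proof of Lemmas~\ref{lem:est} and~\ref{lem:stage}}\label{app:stage}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The claims on $\hat\gb$ follow from Assumption~\ref{as:noise}. The noise is
centred given the signs, so it does not affect $\E\mb$. Fix a coordinate
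$(i,j)$. Let $\tilde\ub\in\Ab$ be obtained from $\ub$ by replacing $\xi^{i,j}$
with an independent variable that is uniform on $[-1,1]$. Put
\[
\varphi(s)=\E\,\frac{\partial U^i}{\partial a^{i,j}}
\big(\bmu+s(\tilde\ub-\bmu),\bla\big),\qquad s\in[0,1].
\]
Average over the two values of $\xi^{i,j}$ and apply the fundamental theorem of
calculus. This gives
\[
\E\big[(U^i(\ab_\tau,\bla)-U^i(\bmu,\bla))\,\xi^{i,j}\big]
=\tau\sigma_k\rho_i\,\varphi(\tau\sigma_k).
\]
Hence $\varphi(0)-\E m^{i,j}=\sum_{\tau=0}^q(-1)^\tau\binom q\tau
\varphi(\tau\sigma_k)$, a finite difference of order $q$. By
Assumption~\ref{as:smooth} and $\|\bla\|\le k$, the derivative $\varphi^{(q-1)}$
is $Ck$-Lipschitz. The difference is therefore at most $Ck\sigma_k^q$ in
absolute value. By \eqref{eq:par},
$k^2\sigma_k^{2q}\le\delta_k^2/(k^2\bar\varepsilon_k)$, which proves the bias
bound.

The function $U^i(\cdot,\bla)$ is $Ck$-Lipschitz on $\Ab$, so the noise-free
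part of $\mb$ has norm at most $Ck$. If $c=1$, the noise part has sub-Gaussian
norm at most $Ck/\sigma_k$, and $\bar\varepsilon_k=q^2\sigma_k^2$. If $c=2$, this
norm is at most $Ck$, and $\bar\varepsilon_k=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
We use a recursion for exponential moments, as in \cite{HLPR}. Condition on the
history before a stage, which fixes $\varepsilon$, $\yb$ and $V_0$. Write
$\gamma=\gamma_k$, $\zb=[\bmu,\sqrt\varepsilon\bla]$ and
$\zb_+=[\ab_+,\sqrt\varepsilon\bla_+]$, so that $V_s=\|\zb-\zb_+\|^2$. In these
variables, \eqref{eq:alg} is a projected step of size $\gamma$ along $-\Gb$,
where
\[
\Gb=\big[\mb,\ \varepsilon^{-1/2}(\varepsilon(\bla-\yb)-\hat\gb)\big].
\]
Let $\E_s$ denote expectation given the first $s$ iterations. Since
$\varepsilon\le\bar\varepsilon_k\le1$, Lemma~\ref{lem:est} gives the conditional
bound $\|\Gb\|_\psi^2\le v:=Ck^2/\varepsilon$. It also bounds the bias by $b$,
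where $b^2=C\delta_k^2/(k^2\varepsilon)$. By \eqref{eq:mon} and the variational
inequality defining $[\ab_+,\bla_+]$,
\[
\langle\E_s\Gb,\zb-\zb_+\rangle\ge\nu V_s-b\sqrt{V_s}
\ge\frac\nu2V_s-\frac{b^2}{2\nu}.
\]
Since the projection is nonexpansive,
\[
V_{s+1}\le(1-\gamma\nu)V_s+\gamma b^2/\nu
-2\gamma\langle\Gb-\E_s\Gb,\zb-\zb_+\rangle+\gamma^2\|\Gb\|^2 .
\]
Take $C_0$ from Appendix~\ref{app:facts} and put $\beta=\nu/(16C_0\gamma v)$, so
that $2\beta\gamma^2v\le1$. The Cauchy--Schwarz inequality and the sub-Gaussian
bounds give
\begin{align*}
\E_se^{\beta V_{s+1}}
&\le\exp\big(\beta(1-\gamma\nu)V_s+\beta\gamma b^2/\nu
+8C_0v\beta^2\gamma^2V_s+\beta\gamma^2v\big)\\
&=\exp\big(\beta[(1-\gamma\nu/2)V_s+\gamma b^2/\nu+\gamma^2v]\big).
\end{align*}
By Jensen's inequality and induction,
\[
\beta^{-1}\ln\E e^{\beta V_s}\le e^{-\gamma\nu s/2}V_0+2b^2/\nu^2+2\gamma v/\nu .
\]
By Markov's inequality, with probability at least $1-e^{-10k}$,
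\[
V_s\le e^{-\gamma\nu s/2}V_0+C(b^2+k\gamma v)
\le e^{-\gamma\nu s/2}V_0+\frac{C\delta_k^2}{k^2\varepsilon}.
\]
We have $\gamma T_k=k^2$ and $V_0\le Ck^2$. For large $k$ these bounds therefore
imply \eqref{eq:good}. A union bound over the iterations of the epoch gives a
failure probability of at most $(4k+1)T_ke^{-10k}\le16^{-k}$ for large $k$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:dim} and~\ref{lem:hard}}\label{app:spec}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Fix a compact $S\subset\cL$ and $0<\eta\le\bar\delta$. For each
$\lb\in E_h\cap S$, choose a radius $\delta\le\eta$ with
$\Omega_{\lb}(\delta)>\delta^h$. The covering lemma in Appendix~\ref{app:facts}
selects countably many of these pairs $(\lb_i,\delta_i)$ such that the closed
balls of radius $2\delta_i$ around $\lb_i$ are disjoint, and those of radius
$10\delta_i$ cover $E_h\cap S$. Define
\[
Y_i=\{\lb'-\bla':\ \|\lb'-\lb_i\|\le\delta_i,\ \bla'\in\Lambda(\lb')\}.
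\]

Each $Y_i$ is connected. Indeed, the graph of $\Lambda$ over the ball is
compact, and its fibres are nonempty and convex. A partition of the graph into
two nonempty compact sets would thus induce such a partition of the ball. So the
graph is connected, and $Y_i$ is a continuous image of it.

For $\bla'\in\Lambda(\lb')$ and $\bla''\in\Lambda(\lb'')$, inequality
\eqref{eq:sens} gives
\[
\|(\lb'-\bla')-(\lb''-\bla'')\|^2\ge\|\lb'-\lb''\|^2+\|\bla'-\bla''\|^2 .
\]
This has two consequences. First, the open $\delta_i$-neighbourhoods of the sets
$Y_i$ are pairwise disjoint. Second, $Y_i$ contains two points at distance at
least $\delta_i^h$.

Every hyperplane that crosses the segment between these two points orthogonally
meets the connected set $Y_i$. By Fubini's theorem, the $\delta_i$-neighbourhood
of $Y_i$ has volume at least $c_n\delta_i^{n-1+h}$, where $c_n>0$ depends only
on $n$. By Lemma~\ref{lem:basic}, all these neighbourhoods lie in a bounded set
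that does not depend on $\eta$. Hence $\sum_i\delta_i^{n-1+h}\le C$. Letting
$\eta\to0$ gives $\mathcal H^{n-1+h}(E_h\cap S)<\infty$. Finally, $\cL$ is a
countable union of compact sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\textbf{Step 1. A curve of equilibria.}
Let $f_{k,j}$ equal $2^{(j-k)/2}$ on the union of the $(k,j)$-intervals, and
zero elsewhere. Then $\int_0^1f_{k,j}^2=1$ and $\int_0^1f_{k,j}\le1$. Put
$w_j=1/(2j^3)$. All sums below run over $1\le k\le j$, and
$\sum w_j=\pi^2/12<1$. On $[0,1]$, define $x$ and a function $\Phi$ with
absolutely continuous derivative by
\[
x(s)=\sum w_j\int_0^sf_{k,j},\qquad
\Phi''=2+2\sum w_jf_{k,j}^2,\qquad\Phi'(1)=-1,\qquad\Phi(1)=26 .
\]
The function $x$ has the required slopes. Moreover, $0\le x\le1$,
$-5\le\Phi'\le-1$ and $26\le\Phi\le31$. Put
\[
z(s)=\sqrt{2\Phi(s)-s^2-x(s)^2}\in[7,8],\qquad\Pb(s)=[s,x(s),z(s)],
\]
so that $\frac12\|\Pb(s)\|^2=\Phi(s)$.

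\textbf{Step 2. Supporting half-spaces.}
Take $s,s'\in[0,1]$. Let $I$ be the interval between them, and let
$d^2=(s'-s)^2+(x(s')-x(s))^2$ with $d\ge0$. The bounds of Step~1 give
\[
|z(s')-z(s)|\le\frac{12|s'-s|+2|x(s')-x(s)|}{14}\le d .
\]
Hence $\frac12\|\Pb(s')-\Pb(s)\|^2\le d^2$.

Since $s'$ is an endpoint of $I$, every measurable $Y\subseteq I$ satisfies
$2\int_Y|s'-u|\,du\ge|Y|^2$. Each $f_{k,j}$ is a multiple of an indicator, so
$2\int_I|s'-u|f_{k,j}(u)^2du\ge(\int_If_{k,j})^2$. With the Cauchy--Schwarz
inequality and $\sum w_j<1$, we obtain
\begin{align*}
\Phi(s')-\Phi(s)-\Phi'(s)(s'-s)&=\int_I|s'-u|\,\Phi''(u)\,du\\
&\ge(s'-s)^2+\sum w_j\Big(\int_If_{k,j}\Big)^2\ \ge\ d^2 .
\end{align*}
Let $\pb(s)=\Pb(s)-[\Phi'(s),0,0]$. Then
\begin{equation}\label{eq:support}
\langle\pb(s),\Pb(s')-\Pb(s)\rangle
=\Phi(s')-\Phi(s)-\Phi'(s)(s'-s)-\tfrac12\|\Pb(s')-\Pb(s)\|^2\ge0 .
\end{equation}

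\textbf{Step 3. The game.}
Define
\[
X=\{\ub\in[0,1]^2\times[0,10]:\
\langle\pb(s),\ub-\Pb(s)\rangle\ge0\text{ for all }s\in[0,1]\}.
\]
This set is compact and convex, and it contains the curve $\Pb$ by
\eqref{eq:support}. Since $|p^1|\le6$, $|p^2|\le1$ and $p^3\ge7$, it also
contains $[0,1]^2\times[9,10]$. So it has nonempty interior. Let
\[
\Ab^i=X\times[-1,1]^{n-1},\qquad
\gb(\ab)=\frac1N\sum_{i=1}^N[a^{i,1},a^{i,4},\dots,a^{i,n+2}].
\]
Every $\lb\in(0,1)\times(-1,0)^{n-1}$ lies in $\cL$, as the actions
$\ab^i=[\Pb(0),-1,\dots,-1]$ show. For such $\lb$, put
\[
\ab^i=[\Pb(l^1),l^2,\dots,l^n],\qquad
\bla=-N[\Phi'(l^1),l^2,\dots,l^n]\ge0 .
\]
Then $\gb(\ab)=\lb$, and the $i$th block of $\Mb(\ab)+\nabla\gb(\ab)^\top\bla$ is
$[\pb(l^1),\boldsymbol 0]$. By the definition of $X$, the pair $[\ab,\bla]$
solves $\VI(\lb,\infty)$. Thus $\ab=\ab^*(\lb)$, and its second coordinate is
$x(l^1)$.
\end{proof}

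\section{Auxiliary Results}\label{app:facts}

\emph{Sub-Gaussian vectors} \cite[Sections 2.5--2.6]{Ver}. There is an absolute
constant $C_0\ge1$ such that $\|\Gb\|_\psi^2\le v$ implies
$\E\exp\langle\Gb-\E\Gb,\ub\rangle\le\exp(C_0v\|\ub\|^2)$ for all $\ub$. By
Jensen's inequality, also $\E\exp(\eta\|\Gb\|^2)\le e^{\eta v}$ for
$0\le\eta\le1/v$.

\medskip\noindent
\emph{Hoffman's bound} \cite{Hof}. For a solvable finite system of linear
equations and inequalities, the distance from any point to the solution set is
at most a constant times the largest violation at that point.

\medskip\noindent
\emph{Covering lemma} \cite[Theorem 2.1]{Mat}. Every family of closed balls in
$\R^n$ with bounded radii has a countable disjoint subfamily whose fivefold
enlargements cover the union of the family.

\medskip\noindent
\emph{Cantor sets} \cite[Example 4.6]{Fal}. Let $F_0\supset F_1\supset\cdots$ be
finite unions of disjoint closed intervals whose lengths tend to zero. Suppose
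that each interval of $F_{i-1}$ contains at least $m_i\ge2$ intervals of $F_i$,
and that these are separated by gaps of at least $\epsilon_i$, where
$0<\epsilon_{i+1}<\epsilon_i$. Then
\[
\dim_H\bigcap_iF_i\ge\liminf_{i\to\infty}
\frac{\ln(m_1\cdots m_{i-1})}{-\ln(m_i\epsilon_i)} .
\]

\noindent
\emph{Slicing} \cite[Theorem 7.7]{Mat}. For $E\subset\R\times\R^{n-1}$ and
$0\le h\le1$, the upper integral of
$\ub\mapsto\mathcal H^h(\{s:[s,\ub]\in E\})$ over $\R^{n-1}$ is at most a
constant times $\mathcal H^{n-1+h}(E)$.

\end{document}
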